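\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\rv}{\operatorname{rv}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hf}{\hat f}
\newcommand{\rmd}{\,\mathrm{d}}

\title[Adaptively minimax unbiased estimation]{A tuning-free, adaptively minimax unbiased estimator of the logarithm of an expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
From positive Monte Carlo samples with unknown mean $m$, we construct unbiased estimators of $\log m$ and $1/m$ that need no tuning parameter and no pilot run. They are unbiased whenever the plug-in estimator is integrable, and their mean absolute error is never more than twice that of the plug-in. Our main result is an optimality theorem for every input distribution and every finite budget $n$. The variance of the estimator of $\log m$ is within a universal constant of the best that an oracle can guarantee from a convex-order bound on the normalised inputs. The same holds for $1/m$ once the oracle's relative variance is below $1/8$. This variance is described by the Lorenz curve of the inputs, and can exceed the Cram\'er--Rao bound by an arbitrary factor. The expected cost is $O(n\log(2+\kappa/n))$, where $\kappa$ is the relative second moment of the inputs. We prove that the logarithm is the unavoidable price of adaptation.
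\end{abstract}

\maketitle

\section{Introduction}

\subsection{General setting}

Let $X,X_0,X_1,\ldots$ be independent and identically distributed (IID) positive random variables with finite mean $m$. We seek a random variable, computed from finitely many of these inputs, whose expectation is $f(m)$. The cases that matter most are $\log m$, a log-likelihood when the inputs are importance weights, and $1/m$, the reciprocal of a normalising constant.

\citet{ccs} expand $f$ around a point $x_0$, estimate the powers of $m/x_0-1$ by products of inputs, and truncate the series at a geometric time. Write $\kappa=\E[X^2]/m^2$. Their guarantee of finite variance requires $x_0>\kappa m/2$ and a mean truncation time larger than $\kappa-1$. Both conditions involve unknown quantities. We remove them by integrating over the expansion point, for the following class of functions.

\begin{assumption}\label{ass:f}
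The function $f:(0,\infty)\to\mathbb{R}$ is infinitely differentiable and $f'$ is completely monotone, that is,
\[
c_k(y):=\frac{(-y)^k f^{(k+1)}(y)}{k!}\ge 0\qquad (y>0,\ k\ge0).
\]
\end{assumption}

We have $c_k(y)=1/y$ for $f(x)=\log x$, and $c_k(y)=(k+1)/y^2$ for $f(x)=-1/x$. Let $U_1,U_2,\ldots$ be independent uniform variables on $(0,1)$, independent of the inputs, and put
\[
M_k=\max_{1\le i\le k}\frac{X_i}{U_i},\qquad R=\min\{k\ge1:M_k>X_0\}.
\]
Thus $R$ is the number of proposals that an independent Metropolis sampler needs to leave a state of weight $X_0$. The \emph{record estimator} is
\begin{equation}\label{eq:est}
\hf=f(X_0)+\sum_{k=1}^{R-1}\int_{M_k}^{X_0}c_k(y)\rmd y .
\end{equation}
It uses $1+R$ inputs and, in the two main cases, reads
\begin{equation}\label{eq:two}
\widehat{\log m}=\log X_0+\sum_{k=1}^{R-1}\log\frac{X_0}{M_k},\qquad
\widehat{1/m}=\frac1{X_0}-\sum_{k=1}^{R-1}(k+1)\Big(\frac1{M_k}-\frac1{X_0}\Big).
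\end{equation}
Both are computed in one pass with constant memory, and both are equivariant under rescaling of the inputs.

\begin{thm}\label{thm:unbiased}
Under Assumption~\ref{ass:f}, if $f(X)$ is integrable, then $\hf$ is integrable and $\E[\hf]=f(m)$.
\end{thm}

Appendix~\ref{app:unbiased} contains the proof. The idea is to follow $g(y)=\E[X\wedge y]$ as it increases from $0$ to $m$. The Taylor series of $f'$ around $y$ always converges at $g(y)$, and the indicator of $\{M_k\le y\}$ is an unbiased estimate of $\{1-g(y)/y\}^k$.

\subsection{Motivation and contributions}

\citet{ccs} ask for a turnkey method, one that can be called at many values of $m$ without supervision, and they identify two obstacles. First, a pilot run returns an invalid expansion point with positive probability. Second, the method cannot be used on a small budget when the inputs are noisy: in one of their examples, about $10^8$ inputs per estimate are needed to guarantee a finite variance. Statements about a fixed input law and a budget tending to infinity do not address the second obstacle. We therefore ask how small the variance of an unbiased estimator can be at a given budget, and whether one estimator can achieve it for all input laws.

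Section~\ref{sec:general} gives the basic properties of \eqref{eq:est}. Its mean absolute error is at most twice that of the plug-in estimator. It uses at most $3+\log\kappa$ inputs on average, and their number has variance at most $12\kappa$. We also compute its variance up to a factor $2$ for $\log m$, and $6$ for $1/m$.

Section~\ref{sec:opt} contains the main results. We compare \eqref{eq:est}, applied to batch means, with all unbiased sequential estimators, including those designed with a convex-order bound on $X/m$ in hand. Theorem~\ref{thm:main} bounds the variance of the record estimator from above, and that of every competitor from below, by the same explicit functional. The record estimator exceeds the competitor's budget $n$ by a factor $O(\log(2+\kappa/n))$. Theorem~\ref{thm:price} shows that every adaptive estimator of $\log m$ must pay this factor for some input laws.

Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conclusion} discusses what remains open. Proofs are collected in the appendices.

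\subsection{Related work}

Debiasing by random truncation is developed in \citet{mcleish} and \citet{rheeglynn}. It was applied to Taylor series by \citet{cesa} and \citet{bcg}, among others. For $1/m$, \citet{moka} show that an ideally tuned Taylor estimator is asymptotically as efficient as the plug-in; their implementation assumes a known upper bound on $m$. Multilevel estimators \citep{bg,shi} need no expansion point, but are analysed under further moment conditions. The cost of the estimator of \citet{shi} has infinite variance \citep{ccs}, which matters in parallel computation \citep{wbg}.

The closest construction is that of \citet{djkw}, who build on \citet{middleton}. They couple independent Metropolis--Hastings chains and obtain unbiased estimators of $1/m$ and of self-normalised expectations for unbounded weights, under moment conditions. We borrow from them the symmetrisation used in Section~\ref{sec:batch}. \citet{rischard} estimate $\log m$ by combining coupled chains with path sampling \citep{gelmanmeng}. Our identity can be read as path sampling along the truncated weights of \citet{ionides}. The use of a holding time to estimate an inverse acceptance probability is familiar from \citet{doucrobert}.

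The classical lower bound is the sequential Cram\'er--Rao inequality of \citet{wolfowitz}. When bias is allowed, the sample size needed to estimate $m$ is studied by \citet{cd} and \citet{block}. The convex order was used to compare Monte Carlo weights by \citet{av}. We are not aware of an earlier finite-budget minimax theorem for unbiased estimation of $\log m$ or $1/m$ from general positive inputs.

\subsection{Notations and standing assumptions}

The inputs have law $P$, distribution function $F$ and survival function $S=1-F$. Their upper quantile function is $\xi(u)=\sup\{x:\pr(X\ge x)\ge u\}$. Thus $\pr\{X\ge\xi(u)\}\ge u$, and $\xi(U)\sim P$ for uniform $U$. We set
\[
g(y)=\E[X\wedge y]=\int_0^yS(z)\rmd z,\qquad p(y)=\frac{g(y)}y,\qquad q(y)=1-p(y).
\]
The function $p$ decreases from $1$ to $0$, and
\[
q(y)=\E[(1-X/y)^+]=\pr(X_1/U_1\le y)\le F(y).
\]
We allow $\kappa=\infty$. The mean of $b$ inputs is $\bar X_b$, and cost means the number of inputs used.

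From Section~\ref{sec:var} onwards, $f(x)$ is either $\log x$ or $-1/x$. The scale-free variance of an estimator $T$ is $\rv(T)=\var(T)/\{mf'(m)\}^2$. This is the variance for the logarithm, and the relative variance for the reciprocal. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences.

\section{General properties of the record estimator}\label{sec:general}

\subsection{Error and cost}

Define
\[
B=\log m-\E[\log X],\qquad K=\E\Big[\frac Xm\log\frac Xm\Big].
\]
For importance weights, these are the two Kullback--Leibler divergences between proposal and target. The first is also the size of the bias of $\log X$. By Jensen's inequality, $K\le\log\kappa$.

\begin{proposition}\label{prop:basic}
Under the conditions of Theorem~\ref{thm:unbiased}, $\hf\ge f(X_0)$ and
\[
\E|\hf-f(m)|\le2\,\E|f(X)-f(m)|.
\]
For every input law, $\E[R]\le2+\min(B,K)$ and $\E[R^2]\le12\kappa$.
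\end{proposition}

Appendix~\ref{app:basic} contains the proof. The bias of $\log X$ can therefore be removed with at most $2+B$ further inputs on average, even when the inputs have infinite variance.

\begin{remark}
If the inputs can vanish, apply \eqref{eq:two} to the non-zero ones. The number $G$ of draws up to and including the first non-zero input is independent of the non-zero values. Moreover, $G$ and $-\sum_{k<G}1/k$ are unbiased for $1/\pr(X>0)$ and $\log\pr(X>0)$. Multiplying by the former, or adding the latter, gives an unbiased estimator of $1/m$ or $\log m$. Our optimality results concern positive inputs only.
\end{remark}

\subsection{Variance}\label{sec:var}

The variance is governed by the effect of capping the inputs at each of their quantiles. Put
\begin{equation}\label{eq:I}
I(P)=\int_0^1\big\{f(m)-f\big(g(\xi(u))\big)\big\}^2\,\frac{\mathrm{d}u}{u^2}.
\end{equation}

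\begin{proposition}\label{prop:var}
The integral $I(P)$ is finite if and only if $X$ and $f(X)$ are square integrable. If $f(X)$ is integrable, then
\[
I(P)\le\var(\hf)\le A\,I(P),
\]
with $A=2$ for the logarithm and $A=6$ for the reciprocal.
\end{proposition}

This is proved in Appendix~\ref{app:var}. Whenever $X$ and $f(X)$ have finite variance, so do the estimator and its cost.

\subsection{Spending a larger budget}\label{sec:batch}

Let $\hf_b$ be the record estimator applied to independent copies of $\bar X_b$, and let $N_b$ be its cost. The batch size $b$ sets the budget and requires no knowledge of $P$. The relative second moment of $\bar X_b$ is $1+(\kappa-1)/b$, so Proposition~\ref{prop:basic} gives
\begin{equation}\label{eq:cost}
\E[N_b]\le b\{3+\log(1+\kappa/b)\},\qquad \var(N_b)\le12\,b(b+\kappa).
\end{equation}

For large $b$, the second batch usually serves only to stop the algorithm. To use it fully, let $\tilde f_b$ be the average of $\hf_b$ and of the same estimator with the first two batches exchanged. Its variance is at most that of $\hf_b$. Denote its cost by $\tilde N_b$.

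\begin{proposition}\label{prop:eff}
Suppose that $\kappa<\infty$ and that $f(\bar X_{b_0})$ is square integrable for some $b_0$. Then $\E[\tilde N_b]\,\rv(\tilde f_b)\to\kappa-1$ as $b\to\infty$.
\end{proposition}

Appendix~\ref{app:eff} contains the proof. The limit is the Cram\'er--Rao value, so not even a constant factor is lost at large budgets.

\subsection{Gradients}

Differentiating the first formula in \eqref{eq:two} along the sample path gives an estimator of $\nabla_\theta\log m$. In the next statement, $h_i$ plays the role of a partial derivative of $\log X_i$.

\begin{proposition}\label{prop:grad}
Let $(X_i,h_i)$ be IID copies of $(X,h)$, with $\E[(1+X)|h|]<\infty$. Let $i(k)$ be the index at which the maximum $M_k$ is attained. Then
\[
h_0+\sum_{k=1}^{R-1}\big(h_0-h_{i(k)}\big)
\]
is integrable and has expectation $\E[Xh]/m$.
\end{proposition}

This is proved in Appendix~\ref{app:grad}.

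\section{Optimality at a given budget}\label{sec:opt}

\subsection{An oracle benchmark}

A \emph{sequential estimator} is a pair $(T,N)$. Here $N\ge0$ is a stopping time for the filtration $(\mathcal F_k)$ generated by an independent random seed and the first $k$ inputs, and $T$ is $\mathcal F_N$-measurable. Pilot runs and data-dependent stopping are thus allowed.

Let $\cC(P)$ be the set of laws $Q$ on $(0,\infty)$, with finite mean $m_Q$, such that
\[
\E_Q[\phi(X/m_Q)]\le\E_P[\phi(X/m_P)]\quad\text{for every convex }\phi .
\]
These are the laws, on any scale, that are no more dispersed than $P$. Define
\[
\rho_n(P)=\inf_{(T,N)}\ \sup_{Q\in\cC(P)}\rv_Q(T).
\]
The infimum is over sequential estimators with $\E_Q[T]=f(m_Q)$ and $\E_Q[N]\le n$ for all $Q\in\cC(P)$; it is infinite if there is none.

The competitor in this definition may depend on $P$, and need not work outside $\cC(P)$. It holds sharp upper bounds on $\kappa$, $B$, $K$, the negative moments of $X/m$, and every other convex measure of dispersion. We cannot go so far as to reveal the exact law of $X/m$, because the bias of $\log X$ would then be a known constant.

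\subsection{Upper and lower bounds}

For $0<u<1$, let
\[
\lambda(u)=\frac1{m(1-u)}\int_u^1\xi(s)\rmd s,\qquad D(u)=f(1)-f(\lambda(u)).
\]
Discarding the largest inputs, in proportion $u$, multiplies the mean by $\lambda(u)$. Equivalently, $(1-u)\lambda(u)$ is the Lorenz curve of $P$ at $1-u$. Set
\begin{equation}\label{eq:V}
V_n(P)=\frac{\kappa-1}n+\frac1n\int_0^1D(u)^2(1-u)^{2n}\,\frac{\mathrm{d}u}{u^2}.
\end{equation}

\begin{thm}\label{thm:main}
There is a universal constant $C$ such that the following hold for every law $P$ and every integer $n\ge1$.
\begin{enumerate}
\item[(i)] If $V_n(P)<\infty$, then $\hf_{40n}$ is unbiased on $\cC(P)$ and
\[
\sup_{Q\in\cC(P)}\rv_Q(\hf_{40n})\le C\,V_n(P).
\]
\item[(ii)] For the logarithm, $V_n(P)\le C\rho_n(P)$. For the reciprocal, the same inequality holds whenever $\rho_n(P)<1/8$.
\end{enumerate}
\end{thm}

The two parts are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. Together with \eqref{eq:cost}, they give the following oracle inequality.

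\begin{corollary}\label{cor:oracle}
Suppose that $\rho_n(P)<\infty$ for the logarithm, or $\rho_n(P)<1/8$ for the reciprocal. Then, for every $Q\in\cC(P)$, the estimator $\hf_{40n}$ is unbiased and
\[
\rv_Q(\hf_{40n})\le C\rho_n(P),\qquad \E_Q[N_{40n}]\le40n\{3+\log(1+\kappa(Q)/n)\}.
\]
\end{corollary}

Any class of laws defined by upper bounds on convex moments of $X/m$ is a union of sets $\cC(P)$. The same estimator is therefore minimax, in the sense of the corollary, over all such classes at once.

The first term of \eqref{eq:V} is the Cram\'er--Rao bound. In the second, the range $u\gg1/n$ accounts for the rare runs that miss the important inputs. The range $u\ll1/n$ concerns inputs that a typical run does not see. An unbiased estimator has to make up for their absence on an event of small probability, and this produces the factor $u^{-2}$.

\subsection{The price of adaptation}

When $n\ge\kappa$, the cost in Corollary~\ref{cor:oracle} is $O(n)$. For smaller budgets it carries a logarithm, which cannot be removed. Let $J$ satisfy $\pr(J\ge j)=2^{-j}$ for $j=0,1,\ldots$, and let $P_l$ be the law of $4^{J\wedge l}$. A direct calculation gives $2^l/3\le\kappa(P_l)\le2^{l+1}$.

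\begin{thm}\label{thm:price}
Let $f(x)=\log x$. There are universal constants $n_0$ and $c>0$ with the following property. Let $n\ge n_0$ and $A\ge1$. Suppose that $(T,N)$ is unbiased and satisfies $\var_P(T)\le A\rho_n(P)$ for every finitely supported $P$. Then
\[
\E_{P_l}[N]\ge\frac cA\,n\log\frac{2^l}n\qquad\text{whenever }2^l\ge n .
\]
\end{thm}

Appendix~\ref{app:price} contains the proof. Each dyadic value of $\kappa$ that the estimator must be ready for adds a multiple of $n/A$ to its expected cost.

\section{Examples}\label{sec:examples}

\subsection{A Gaussian latent variable model}

In the toy model of \citet{ccs}, $X$ is the $\mathcal N(Z,\mathrm{Id}_d)$ density at an observation $y$, with $Z\sim\mathcal N(\theta\mathbf 1,\mathrm{Id}_d)$. Then $X/m$ is the density of the posterior $\mathcal N((y+\theta\mathbf 1)/2,\mathrm{Id}_d/2)$ with respect to the prior, and
\[
K=\frac d2\Big(\log2-\frac12\Big)+\frac18\|y-\theta\mathbf 1\|^2 .
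\]
Averaging over $y\sim\mathcal N(\theta\mathbf 1,2\,\mathrm{Id}_d)$ gives $(d/2)\log2$. For $d=20$, the record estimator thus uses fewer than $10$ inputs per observation on average. Its variance is finite for every $y$, by Proposition~\ref{prop:var}. This is the case in which the Taylor estimators need about $10^8$ inputs. The variance is large at so small a budget, as Theorem~\ref{thm:main}(ii) leads one to expect. The mean absolute error nevertheless stays within twice that of the plug-in.

\subsection{Beyond the Cram\'er--Rao bound}

Let $X=1$ with probability $\varepsilon\le1/4$, and $X=a\le\varepsilon/3$ otherwise. This describes a proposal that usually misses the dominant mode. Here $\kappa\le1/\varepsilon$, and $D(u)=\log(m/a)$ for $u\ge\varepsilon$ when $f=\log$. Integrating over $[\varepsilon,2\varepsilon]$ in \eqref{eq:V} gives
\[
\rho_n(P)\ge c\,\frac{\log^2(\varepsilon/a)}{n\varepsilon}\qquad(n\le1/\varepsilon).
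\]
As $a\to0$, this exceeds $(\kappa-1)/n$ by an unbounded factor. The relative variance of the inputs does not by itself determine how hard debiasing is.

\subsection{The restriction for the reciprocal}

Some bound on $\rho_n$ is needed in Corollary~\ref{cor:oracle}. Let $P$ be uniform on $\{a,2-a\}$, with $a\le1/2$. Then $D(u)\le Cu$ for $u\le1/4$ and $D\le1/a$ everywhere, so $V_k(P)\le C$ for $k=\lceil4\log(1/a)\rceil$. An oracle may return $\hf_{40k}/r$ with probability $r=1/(160k)$, and zero otherwise. This shows that $\rho_n(P)\le C\log(1/a)$ for all $n\ge1$.

On the other hand, $\rho_n$ vanishes at point masses. Consider an estimator that is exact at point masses and has expected cost at most an integer $n'$ there. Under $P$, it returns $f(a)$ with probability at least $4^{-n'}/2$, so its relative variance is at least $4^{-n'}(1/a-1)^2/2$. As $a\to0$, no such estimator stays within a constant of $\rho_n(P)$.

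\section{Conclusion}\label{sec:conclusion}

The two formulas in \eqref{eq:two} give unbiased estimates of $\log m$ and $1/m$ without tuning. Applied to batch means, they match an informed competitor in the sense of Corollary~\ref{cor:oracle}, for every input law and at finite budgets.

Some limitations should be noted. We have not optimised the constants in Theorem~\ref{thm:main}, and those produced by the proof are large. The estimator of $1/m$ can be negative, which is unavoidable for unbounded inputs \citep{jt}. Finally, when $n\ll\kappa$, our bounds determine the oracle's risk $\rho_n(P)$ only up to a logarithmic factor in the budget. Its exact order for a general law in that regime remains open.

\appendix

\section{Unbiasedness and moments of the record estimator}

\subsection{Proof of Theorem~\ref{thm:unbiased}}\label{app:unbiased}

Given $X_0$, the variable $R$ is geometric on $\{1,2,\ldots\}$ with success probability $p(X_0)>0$, so it is finite. By Bernstein's theorem, $f'$ is the Laplace transform of a positive measure. It is therefore analytic in the right half-plane, and
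\begin{equation}\label{eq:taylor}
\sum_{k\ge0}c_k(y)q(y)^k=f'\big(y-yq(y)\big)=f'(g(y)).
\end{equation}
The correction $\Delta=\hf-f(X_0)$ equals $\int_0^{X_0}\sum_{k\ge1}c_k(y)\mathbf 1\{M_k\le y\}\rmd y$, which is non-negative. Since $\pr(M_k\le y)=q(y)^k$, Tonelli's theorem gives
\begin{equation}\label{eq:gap}
\E[\Delta]=\int_0^\infty S(y)\{f'(g(y))-f'(y)\}\rmd y .
\end{equation}
As $g'=S$ almost everywhere, the integral over $(\varepsilon,\infty)$ equals
\[
f(m)-f(g(\varepsilon))-\E[f(X\vee\varepsilon)]+f(\varepsilon).
\]
The function $f$ is non-decreasing and concave, so Jensen's inequality yields
\[
0\le f(\varepsilon)-f(g(\varepsilon))\le\E[\{f(\varepsilon)-f(X)\}^+].
\]
As $\varepsilon\to0$, dominated convergence shows that the right-hand side vanishes and that $\E[f(X\vee\varepsilon)]\to\E[f(X)]$. Hence $\E[\Delta]=f(m)-\E[f(X)]$. \qed

\subsection{Proof of Proposition~\ref{prop:basic}}\label{app:basic}

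Since $\hf$ is unbiased and $\Delta\ge0$,
\[
\E|\hf-f(m)|=2\,\E[\{f(m)-\hf\}^+]\le2\,\E[\{f(m)-f(X_0)\}^+].
\]

For the cost, put $w=1/p$ and $a=Sw$, so that $0\le a\le1$. Almost everywhere, $(\log g)'=a/y$ and $(\log w)'=(1-a)/y$. As $w(0+)=1$,
\[
\E[R]=\E[w(X)]=1+\int_0^\infty Sw'\rmd y=1+\int_0^\infty a(1-a)\frac{\mathrm{d}y}y .
\]
We have $a(1-a)\le a(1-p)+p(1-a)$, the difference being $a^2-2ap+p\ge0$. If $B<\infty$, the first term integrates to $B$ against $\mathrm{d}y/y$, by \eqref{eq:gap} with $f=\log$. The second integrates to $-\int p'=1$. Hence $\E[R]\le2+B$.

Next fix $z>0$. Bound $a(1-a)$ by $1-a$ on $(0,z)$, and by $a$ on $(z,\infty)$. This gives
\begin{equation}\label{eq:split}
\E[R]\le1+\log w(z)+\log\frac m{g(z)}=1+\log\frac zm+2\log\frac m{g(z)}.
\end{equation}
Integrate against the probability density $S(z)/m$. The two logarithms on the right have averages $K-1$ and $1$, so $\E[R]\le2+K$.

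Finally, every non-negative $Y$ with $0<\E[Y^2]<\infty$ satisfies
\begin{equation}\label{eq:cap}
\E[Y\wedge y]\ge\E\Big[\frac{Yy}{Y+y}\Big]\ge\frac{y\,\E[Y]}{y+\E[Y^2]/\E[Y]},
\end{equation}
by Jensen's inequality under the size-biased law. Thus $w(y)\le\kappa+y/m$. Also $p(y)\ge\pr(X\ge y)$, so $w(\xi(u))\le1/u$. Writing $X=\xi(U)$, we obtain $w(X)\le\min(\kappa,1/U)+X/m$. The two summands have second moments $2\kappa-1$ and $\kappa$. Therefore
\[
\E[R^2]\le2\,\E[w(X)^2]\le2(1+\sqrt2)^2\kappa\le12\kappa. \qed
\]

\subsection{Proof of Proposition~\ref{prop:var}}\label{app:var}

Let $\Psi$ be an antiderivative of $f'\circ g$, and put
\[
\ell(y)=f(m)-f(g(y))=\int_y^\infty S\Psi'\rmd z .
\]
Tonelli's theorem applied to $\frac12\E[\{\Psi(X_0)-\Psi(X_1)\}^2]$ gives, in $[0,\infty]$,
\begin{equation}\label{eq:hoeff}
\var\Psi(X)=2\iint_{y<z}F(y)S(z)\Psi'(y)\Psi'(z)\rmd y\rmd z=2\int_0^\infty F\Psi'\ell\rmd y .
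\end{equation}
Now $\ell(x)^2=2\int_x^\infty S\Psi'\ell\rmd y$. Moreover, $\xi(u)\le y$ is equivalent to $u\ge S(y)$ up to null sets, and $\ell=0$ wherever $S=0$. Hence
\begin{equation}\label{eq:IPsi}
I(P)=2\int_{\{S>0\}} S\Psi'\ell\Big(\int_{S(y)}^1\frac{\mathrm{d}u}{u^2}\Big)\rmd y=\var\Psi(X).
\end{equation}
The same calculation with $f(x)=x$ gives an identity that we use later:
\begin{equation}\label{eq:linear}
\int_0^1\{m-g(\xi(u))\}^2\frac{\mathrm{d}u}{u^2}=2\int_0^\infty F(m-g)\rmd y=\var X .
\end{equation}
The ratio $g(y)/(y\wedge1)$ is bounded away from $0$ and $\infty$, so the same holds for $\Psi'(y)/f'(y\wedge1)$. It follows that $\Psi(X)$ is square integrable exactly when $X$ and $f(X)$ are.

Assume now that $f(X)$ is integrable. Let $R_y=\min\{k\ge1:M_k>y\}$ and $\Gamma_y=\sum_{k=0}^{R_y-1}c_k(y)$. Then $\Delta=\int_0^{X_0}\{\Gamma_y-f'(y)\}\rmd y$, and $\E[\Gamma_y]=\Psi'(y)$ by \eqref{eq:taylor}. Thus $\E[\hf\mid X_0]$ equals $\Psi(X_0)$ up to an additive constant, and
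\begin{equation}\label{eq:total}
\var(\hf)=I(P)+2\iint_{y<z}S(z)\cov(\Gamma_y,\Gamma_z)\rmd y\rmd z .
\end{equation}
We claim that, for $y<z$,
\begin{equation}\label{eq:cov}
0\le\cov(\Gamma_y,\Gamma_z)\le(A-1)\,q(y)\Psi'(y)\Psi'(z).
\end{equation}
Since $q\le F$, the proposition then follows from \eqref{eq:hoeff}, \eqref{eq:IPsi} and \eqref{eq:total}.

Write $p=p(y)$, $q=q(y)$ and $\tilde p=p(z)\le p$. The variable $R_y$ is geometric with success probability $p$. It is independent of the first ratio $X_i/U_i$ that exceeds $y$ and of the later ratios, hence of $R_z-R_y$. For the logarithm, $\Gamma_y=R_y/y$, and
\[
yz\cov(\Gamma_y,\Gamma_z)=\var(R_y)=\frac q{p^2}\le\frac q{p\tilde p}.
\]
For the reciprocal, $\Gamma_y=t(R_y)/y^2$ with $t(r)=r(r+1)/2$. The moments of the geometric law give $\var t(R_y)=q(4+q)/p^4$ and $\cov(t(R_y),R_y)=2q/p^3$. Since $t(r+s)=t(r)+rs+t(s)$,
\[
y^2z^2\cov(\Gamma_y,\Gamma_z)=\frac{q(4+q)}{p^4}+\Big(\frac1{\tilde p}-\frac1p\Big)\frac{2q}{p^3}
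=\frac{q(2+q)}{p^4}+\frac{2q}{p^3\tilde p}\le\frac{5q}{p^2\tilde p^2}.
\]
This proves \eqref{eq:cov} in both cases. \qed

\subsection{Proof of Proposition~\ref{prop:eff}}\label{app:eff}

Take $m=1$. Let $Z$ be the first batch mean, and let $F,g,q,\Psi,\ell$ refer to its law. We have $g(1)\to1$, so $\E[R]\to1$ by \eqref{eq:split}. Since $2\le\E[\tilde N_b]/b\le2\E[R]$, it follows that $\E[\tilde N_b]\sim2b$. It suffices to show that $f(Z)-f(1)-(Z-1)$ and $\Delta$ both have second moment $o(1/b)$. We use the uniform integrability of $b(Z-1)^2$, which follows from the central limit theorem because its mean is constant.

Fix $\varepsilon\in(0,1/2]$, and let $\delta(z)=\{f(1)-f(z)\}^+$. By convexity, $\E[\delta(\bar X_b/2)^4]$ is non-increasing in $b$. It is finite for $b=2b_0$: if $Z'$ and $Z''$ are the means of the two halves of the batch, then $\delta(Z/2)^4\le\delta(Z'/4)^2\delta(Z''/4)^2$. Since the inputs are positive, $F(1-\varepsilon)$ decays exponentially in $b$. By the Cauchy--Schwarz inequality, so does
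\[
\eta_b=\E[\delta(Z/2)^2;\,Z\le1-\varepsilon].
\]
The quantity $|f(Z)-f(1)-(Z-1)|$ is at most $\delta(Z/2)$ when $Z\le1/2$, and at most $|Z-1|\min(1,2|Z-1|)$ otherwise. Its second moment is thus $o(1/b)$.

By \eqref{eq:cov} and the inequality $0\le\Psi'-f'\le2q\Psi'$,
\[
\E[\Delta^2]\le14\int_0^\infty q\Psi'\ell\rmd y .
\]
For large $b$, $g(y)\ge y/2$ on $(0,1]$. The integral over $(0,1-\varepsilon)$ is then at most
\[
\int_0^{1-\varepsilon}F(y)f'(y/2)\delta(y/2)\rmd y\le\eta_b .
\]
Beyond $1-\varepsilon$ we have $g\ge1/4$, so $\Psi'\ell\le64(1-g)$. On $[1-\varepsilon,1+\varepsilon]$ we have $q\le F(1-\varepsilon)+2\varepsilon F$. By \eqref{eq:linear}, this range contributes at most $64\{F(1-\varepsilon)+\varepsilon(\kappa-1)/b\}$. The remaining range contributes at most $32\,\E[\{(Z-1-\varepsilon)^+\}^2]=o(1/b)$. Hence $\limsup_b b\,\E[\Delta^2]\le C\varepsilon(\kappa-1)$, and $\varepsilon$ is arbitrary. \qed

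\subsection{Proof of Proposition~\ref{prop:grad}}\label{app:grad}

By linearity, assume $h\ge0$. We have $\E[Rh_0]=\E[hX/g(X)]$, which is finite because $x/g(x)\le(1+x)/g(1)$. The ratio $Y=X_1/U_1$ has distribution function $q$. Given $X_1=x$, it has density $x/y^2$ on $(x,\infty)$. By exchangeability and $\sum_{k\ge1}kq^{k-1}=p^{-2}$,
\begin{align*}
\E\sum_{k=1}^{R-1}h_{i(k)}&=\sum_{k\ge1}k\,\E\big[h_1S(Y)q(Y)^{k-1}\big]\\
&=\E\Big[hX\int_X^\infty\frac{S(y)}{g(y)^2}\rmd y\Big]=\E\Big[\frac{hX}{g(X)}\Big]-\frac{\E[hX]}m .
\end{align*}
Subtracting gives the result. \qed

\section{Proofs of Section~\ref{sec:opt}}

We use the following standard facts about the convex order \citep[Section 3.A]{ss}.
\begin{itemize}
\item For variables with equal means, it suffices to test the functions $x\mapsto(x-z)^+$.
\item $Q\in\cC(P)$ if and only if $\lambda_Q\ge\lambda_P$ on $(0,1)$.
\item The order is preserved by sums of independent variables.
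\item A conditional expectation of $X$ is smaller than $X$.
\end{itemize}
In particular, $\kappa(Q)\le\kappa(P)$ and $V_n(Q)\le V_n(P)$ for $Q\in\cC(P)$. The set $\cC(P)$ contains all point masses. It also contains the law of $X\wedge y$, because $\{\xi(u)\wedge y\}/\xi(u)$ is non-decreasing in $u$, so that capping can only increase $\lambda$.

We shall also use the identity $(1-u)\{1-\lambda(u)\}=\int_0^u\{\xi(s)/m-1\}\rmd s$. With Hardy's inequality it gives
\begin{equation}\label{eq:hardy}
\int_0^{1/2}\{1-\lambda(u)\}^2\frac{\mathrm{d}u}{u^2}\le16(\kappa-1).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:upper}

By monotonicity of $V_n$ and equivariance, it suffices to treat $Q=P$ and $m=1$. Let $g_b$ and $\xi_b$ be the functions $g$ and $\xi$ of the law of $\bar X_b$.

\begin{lemma}\label{lem:batch}
Let $k\ge1$, $b\ge8k$, $u\in(0,1)$ and $v=1-(1-u)^k$. Then $g_b(\xi_b(v))\ge\lambda(u)/6$.
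\end{lemma}

\begin{proof}
Put $x=\xi(u)$ and $p=p(x)\ge u$. The variable $\Sigma=\sum_{i=1}^b(X_i\wedge x)/x$ is a sum of independent $[0,1]$-valued terms with mean $p$. Each term equals $1$ with probability at least $u$, so $\pr(\Sigma<1)\le(1-u)^b$.

If $p<1$, apply Markov's inequality to $t^\Sigma$ with $t=(1-p)/e$. By convexity of $s\mapsto t^s$,
\begin{align*}
\pr(\Sigma\le bp/4)&\le t^{-bp/4}(1-p+pt)^b\\
&\le\big\{(1-p)^{3/4}e^{p(1/4+1/e)}\big\}^b\le(1-p)^{b/8},
\end{align*}
where we used $e^p\le1/(1-p)$ and $1/4+1/e<5/8$. The final bound is trivially true if $p=1$.

With $a=\max(1,bp/4)$, we conclude that $\pr(\Sigma\ge a)\ge v$. Since $\bar X_b\ge x\Sigma/b$, this gives $\xi_b(v)\ge xa/b$. Also $\E[\Sigma^2]/\E[\Sigma]\le1+bp\le5a$. By \eqref{eq:cap},
\[
g_b(\xi_b(v))\ge\frac xb\,\E[\Sigma\wedge a]\ge\frac{xp}6=\frac{g(x)}6 .
\]
Finally, $g(x)=(1-u)\lambda(u)+ux\ge\lambda(u)$.
\end{proof}

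Take $k=5n$ and $b=40n$, and write $\gamma(v)=g_b(\xi_b(v))$. By Proposition~\ref{prop:var} and Theorem~\ref{thm:unbiased}, it is enough to prove that
\begin{equation}\label{eq:goal}
\int_0^1\{f(1)-f(\gamma(v))\}^2\frac{\mathrm{d}v}{v^2}\le CV_n(P).
\end{equation}
Where $\gamma\ge1/36$, we have $f(1)-f(\gamma)\le36(1-\gamma)$. By \eqref{eq:linear}, this part of the integral is at most $36^2(\kappa-1)/b$.

Where $\gamma<1/36$, Lemma~\ref{lem:batch} gives $\lambda(u)\le6\gamma(v)<1/6$. For both functions $f$, it follows that
\[
f(1)-f(\gamma(v))\le f(1)-f(\lambda(u)/6)\le8D(u).
\]
We now change variable from $v$ to $u$. We have $v\ge ku/(1+ku)$, $k-1\ge4n$ and $(1+5nu)(1-u)^n\le5$. Therefore
\[
\frac{\mathrm{d}v}{v^2}\le\frac{(1+ku)^2(1-u)^{4n}}{ku^2}\rmd u\le\frac{5(1-u)^{2n}}{nu^2}\rmd u .
\]
This part of the integral is at most $320$ times the second term of \eqref{eq:V}, which proves \eqref{eq:goal}. \qed

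\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:lower}

Take $m_P=1$ and write $X=\xi(U)$. Let $(T,N)$ be unbiased on $\cC(P)$, with $\E_Q[N]\le n$ and $\rv_Q(T)\le V<\infty$ for all $Q\in\cC(P)$. For the reciprocal, assume $V\le1/8$. We must show that $V_n(P)\le CV$.

If $Q\in\cC(P)$ and $m_Q\le1$, then
\begin{equation}\label{eq:sd}
\var_Q(T)^{1/2}\le\sqrt V+\{f(1)-f(m_Q)\}/\sqrt8 .
\end{equation}
This is immediate for the logarithm. For the reciprocal, it follows from $1/m_Q=1+f(1)-f(m_Q)$.

\subsubsection{The Cram\'er--Rao term}

We show that
\begin{equation}\label{eq:CR}
\kappa-1\le8nV .
\end{equation}
Assume $\kappa>1$, and let $X'$ be a non-constant conditional expectation of $X$ given a finite partition. Let $Q_0$ be the law of $(1+X')/2$, with variance $s^2=\var(X')/4$. For small $t$, put $Q_t(\mathrm{d}x)=\{1+t(x-1)\}Q_0(\mathrm{d}x)$. Its mean is $m_t=1+ts^2$.

We first check that $Q_t\in\cC(P)$ for small $t$. Choose a compact interval $\mathcal K\subset(\min X',\max X')$ whose interior contains the support of $Q_0$. For $z\in\mathcal K$,
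\[
\E_{Q_0}(X-z)^+\le\tfrac12\E(X'-z)^++\tfrac12(1-z)^+<\E(X'-z)^+ .
\]
By uniform convergence, $\E_{Q_t}(X/m_t-z)^+\le\E(X'-z)^+$ on $\mathcal K$ for small $t$. Off $\mathcal K$, the left-hand side equals $(1-z)^+$, and the inequality is Jensen's.

Let $\pr_t$ be the law of the run on $\mathcal F_N$ under $Q_t$, and let $h^2=\int(\sqrt{\mathrm{d}\pr_t}-\sqrt{\mathrm{d}\pr_0})^2$. The likelihood ratio is a stopped product of factors bounded away from $0$ and $\infty$. Wald's identity therefore gives
\[
h^2\le\mathrm{KL}(\pr_0\,\|\,\pr_t)=\E_{Q_0}[N]\,\mathrm{KL}(Q_0\,\|\,Q_t)\le n\{t^2s^2/2+o(t^2)\}.
\]
Put $e_t=f(m_t)-f(1)=ts^2+o(t)$. Centre $T$ at the midpoint of its two means and apply the Cauchy--Schwarz inequality to obtain
\[
e_t^2\le h^2\{2\var_{Q_0}(T)+2\var_{Q_t}(T)+e_t^2\}.
\]
Letting $t\to0$ gives $s^2\le2nV$. Along refining partitions that generate $\sigma(X)$, $\var(X')$ increases to $\kappa-1$, whether finite or not. This proves \eqref{eq:CR}.

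\subsubsection{Runs that miss the large inputs}

We show that
\begin{equation}\label{eq:left}
D(u)^2(1-u)^{2n}\le32V\qquad(0<u<1).
\end{equation}
Let $Q$ be the law of $\E[X\mid\mathbf 1\{U\le u\}]$, and let $Q'$ be the point mass at $\lambda(u)$. Both belong to $\cC(P)$. The event $\mathcal B=\{N\le2n\}$ has probability at least $1/2$ under $Q'$. Under $Q$, the first $2n$ inputs all equal $\lambda(u)$ with probability at least $(1-u)^{2n}$. Hence
\[
\E_{Q'}[\{T-f(1)\}^2;\mathcal B]\le(1-u)^{-2n}V .
\]
The triangle inequality in $L^2(\mathcal B)$ and \eqref{eq:sd} give
\[
D(u)/\sqrt2\le(1-u)^{-n}\sqrt V+\sqrt V+D(u)/\sqrt8,
\]
which implies \eqref{eq:left}.

\subsubsection{Inputs that a typical run does not see}

Define the level $J$ of an input by $2^{-J-1}<U\le2^{-J}$. The numbers $y_j=\E[X\mid J=j]$ are non-decreasing in $j$. The laws of $y_J$ and of $y_{J\wedge j}$ belong to $\cC(P)$. We regard the estimator as a function of the levels. Write $\pr$ when the levels are distributed as $J$, and $\pr_j$ when they are distributed as $J\wedge j$.

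Put $m_j=\E[y_{J\wedge j}]\le1$ and $d_j=f(1)-f(m_j)$. Let $j_0$ be the least integer with $2^{j_0}\ge32n$. We show that
\begin{equation}\label{eq:right}
\sum_{j\ge j_0}2^jd_j^2\le112\,nV .
\end{equation}

Let $L_k$ be the largest level among the first $k$ inputs, with $L_0=-1$. Put $\bar T=T-f(1)$ and
\[
v_j=\E[\bar T^2;\,L_N=j],\qquad\tau_j=\sum_{k\ge1}\pr(N>k,\,L_k=j).
\]
Then $\sum_jv_j\le V$ and $\sum_j\tau_j\le n$.

Fix $j$. Call an input \emph{high} if its level is at least $j$, and let $H_k$ count the high inputs among the first $k$. The density of $J\wedge j$ with respect to $J$ is $1$ below $j$, $2$ at $j$, and $0$ above $j$. Consequently $\pr$ and $\pr_j$ agree on $\{H_N=0\}$, and
\[
\E_j[\bar T;\,H_N=1]=2\,\E[\bar T;\,H_N=1,\,L_N=j].
\]
Since $d_j=\E[\bar T]-\E_j[\bar T]$, we obtain
\begin{equation}\label{eq:dj}
d_j\le\alpha_j+\E_j[|\bar T|;\,H_N\ge2],\qquad \alpha_j:=\E[|\bar T|;\,L_N\ge j].
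\end{equation}

Wald's identity gives $\pr(L_N\ge i)\le n2^{-i}$. By the Cauchy--Schwarz inequality,
\[
2^{j/2}\alpha_j\le\sqrt n\sum_{i\ge j}2^{-(i-j)/2}\sqrt{v_i}.
\]
Young's convolution inequality then yields
\[
\sum_j2^j\alpha_j^2\le(1-2^{-1/2})^{-2}nV\le12nV .
\]

Next let $\pi_j=\pr_j(H_N\ge2)$. Summing over the time at which the second high input is drawn,
\begin{equation}\label{eq:pi}
\pi_j=2^{-j}\sum_{k\ge1}\pr_j(N>k,\,H_k=1)\le2^{1-j}\tau_j .
\end{equation}
Thus $\sum_j2^j\pi_j\le2n$, and $\pi_j\le1/16$ for $j\ge j_0$. By \eqref{eq:sd}, the last term of \eqref{eq:dj} is at most $\sqrt{\pi_j}(\sqrt V+2d_j)$. For $j\ge j_0$, we deduce that $d_j\le2\alpha_j+2\sqrt{\pi_jV}$. Squaring and summing gives \eqref{eq:right}.

\subsubsection{Combining the three bounds}

For $u\le2^{-j-1}$, we have $m_j\le2\,\E[X;\,J\le j]\le2\lambda(u)$. If $\lambda(u)<1/4$, then $m_j<1/2$ and $D(u)\le f(1)-f(m_j/2)\le3d_j$. If $\lambda(u)\ge1/4$, then $D(u)\le4\{1-\lambda(u)\}$.

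Apply this on each interval $(2^{-j-2},2^{-j-1}]$ with $j\ge j_0$, and put $u_0=2^{-j_0-1}$. By \eqref{eq:hardy}, \eqref{eq:CR} and \eqref{eq:right},
\[
\int_0^{u_0}D(u)^2\frac{\mathrm{d}u}{u^2}\le256(\kappa-1)+18\sum_{j\ge j_0}2^jd_j^2\le CnV .
\]
Since $u_0>1/(128n)$, \eqref{eq:left} gives
\[
\int_{u_0}^1D(u)^2(1-u)^{2n}\frac{\mathrm{d}u}{u^2}\le\frac{32V}{u_0}\le CnV .
\]
With \eqref{eq:CR}, this proves that $V_n(P)\le CV$. \qed

\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}

The mean of $P_j$ is $\mu_j=(3\cdot2^j-1)/2$. For $j\ge1$ and $t\in[0,1]$, let $P_{j,t}=(1-t)P_{j-1}+tP_j$. We first bound the oracle's risk at these laws.

\begin{lemma}\label{lem:oracle}
There is a universal integer $n_0\ge2$ such that $\rho_n(P_{j,t})\le C2^j/n$ for all $n\ge n_0$, $j\ge1$ and $t\in[0,1]$.
\end{lemma}

\begin{proof}
Let $P=P_{j,t}$. This law stochastically dominates $P_{j-1}$, and satisfies $m\le3\cdot2^{j-1}$ and $\kappa\le C2^j$. For $0\le i\le j-1$, we have $\xi\ge4^i$ on $(2^{-i-1},2^{-i})$. It follows that $\lambda(u)\ge\min(1,2^{-j}/u)/12$. Use \eqref{eq:hardy} for $u\le2^{-j}$, and $D(u)\le\log(12\cdot2^ju)$ for $u>2^{-j}$. This gives $V_{2^j}(P)\le C$.

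Put $W_i=\log\bar X_{2^i}$ for $0\le i\le j$, and $W_{j+1}=\hf_{40\cdot2^j}$. Under every $Q\in\cC(P)$, the variable $W_{j+1}$ is unbiased, has variance at most $C$, and has expected cost at most $C2^j$. This follows from Theorem~\ref{thm:main}(i) and \eqref{eq:cost}. We claim that
\begin{equation}\label{eq:Wi}
\E_Q[(W_i-\log m_Q)^2]\le C(1+j-i)^2\qquad(0\le i\le j).
\end{equation}
The positive part of $W_i-\log m_Q$ contributes at most $2$, by Markov's inequality. The square of the negative part is a convex function of $\bar X_{2^i}/m_Q$, so it suffices to bound it under $P$. There we may couple the inputs so that $\bar X_{2^i}\ge2^{-i}4^{L\wedge(j-1)}$, where $L$ is the largest of $2^i$ independent copies of $J$. Hence
\[
\log_2(m/\bar X_{2^i})\le j-i+3+2(i-L)^+ .
\]
Since $\pr(i-L>s)\le\exp(-2^s)$ for integers $s\ge0$, \eqref{eq:Wi} follows.

Let $\beta_i$ be independent Bernoulli variables with means $r_i=2^{-(i+j)/2}$. Consider the randomised multilevel estimator
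\[
W_0+\sum_{i=0}^j\frac{\beta_i}{r_i}(W_{i+1}-W_i),
\]
where each term uses fresh inputs and the $i$th difference is computed only if $\beta_i=1$. It is unbiased on $\cC(P)$. Its expected cost is at most $1+C\sum_i2^ir_i$, which is bounded by a universal integer $n_0\ge2$. Its variance is at most $C\sum_{i=0}^j(1+j-i)^2/r_i\le C2^j$. Averaging $\lfloor n/n_0\rfloor$ independent copies proves the lemma.
\end{proof}

Now let $(T,N)$ be as in the theorem, and fix $l$ with $2^l\ge n$. The level of an input is its logarithm in base $4$. Let $L_k$ be the largest level among the first $k$ inputs, and put $\tau_i=\sum_{k\ge1}\pr_{P_l}(N>k,\,L_k=i)$. Then $\sum_i\tau_i\le\E_{P_l}[N]$.

Fix $j$ with $n\le2^j\le2^l$, and let $\pr_t$ and $\E_t$ refer to inputs from $P_{j,t}$. Call an input high if its level is at least $j-1$, and let $H_N$ count the high inputs in the run. Put $\bar T=T-\log\mu_j$. Since $2\le\mu_j/\mu_{j-1}\le5/2$, the hypothesis and Lemma~\ref{lem:oracle} give
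\[
\E_t[\bar T^2]\le CA2^j/n+1\le CA2^j/n .
\]
By unbiasedness,
\begin{equation}\label{eq:second}
2\,\E_{1/2}[\bar T]-\E_0[\bar T]-\E_1[\bar T]=\log\frac{(\mu_{j-1}+\mu_j)^2}{4\mu_{j-1}\mu_j}\ge\log\frac98 .
\end{equation}

The density of $P_{j,t}$ with respect to $P_{j,1/2}$ is affine in $t$, and equals $1$ at inputs that are not high. Hence $\E_t[\bar T;\,H_N\le1]$ is affine in $t$ and cancels from \eqref{eq:second}. By the Cauchy--Schwarz inequality, some $t\in\{0,1/2,1\}$ therefore satisfies
\[
\pr_t(H_N\ge2)\ge\frac{c\,n}{A2^j}.
\]

Under $P_{j,t}$, an input is high with probability $2^{1-j}$. The density of $P_{j,t}$ with respect to $P_l$ equals $1$ below level $j-1$, is at most $2$ at levels $j-1$ and $j$, and vanishes above. As in \eqref{eq:pi},
\[
\pr_t(H_N\ge2)\le2^{2-j}(\tau_{j-1}+\tau_j).
\]
Thus $\tau_{j-1}+\tau_j\ge cn/A$. There are more than $\log_2(2^l/n)$ admissible values of $j$. Summing over them gives $2\,\E_{P_l}[N]\ge(cn/A)\log_2(2^l/n)$. \qed

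\end{document}
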